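# The Price of a Stability Margin for Linear Time-Invariant Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient algorithm with optimal rate on $m$-strongly convex, $L$-smooth functions can diverge if $L$ is slightly underestimated. We determine the cost of preventing this in the limit $L/m\to\infty$, for linear time-invariant algorithms of any finite order that have scalar coefficients and must work in every dimension. Excluding exponential divergence on all $m$-strongly convex, $RL$-smooth functions multiplies the optimal time constant by exactly $\sqrt R$. This holds over every stable communication channel without zeros on the unit circle.

If there is no channel and the margin is required only for quadratics, the exact factor is an explicit function $P(R)=1+(R-1)^2+O((R-1)^3)$. Three states suffice to make the loss quadratic in $R-1$. The lower bounds concern true worst-case rates, whether or not these are certified by a given stability test.

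## I. Introduction

Integral quadratic constraints (IQCs) provide rate guarantees for first-order methods [2] and turn their design into a convex problem [1], [3], [6]. In the tutorial [1], Scherer, Ebenbauer and Holicki synthesize linear time-invariant (LTI) algorithms that access the gradient through dynamic channels. Without a channel they recover the triple momentum method [4], whose rate $1-\sqrt{m/L}$ is optimal in high dimension [5]. Their last experiment [1, Fig. 10] shows a drawback: a design for $m=1$ and $L=10$ diverges on a quadratic with $L=11$.

The obvious remedy is to design for a larger constant $L_1$. This seems wasteful, since we need speed only up to $L$ and mere stability between $L$ and $L_1$. How much better can one do?

Existing results do not answer this question. The bound of [5] involves a single function class. Trade-offs between speed and robustness have been studied for gradient noise [7], [8]. Gain-margin arguments [9] treat quadratics, on which the heavy-ball method is asymptotically twice as fast as triple momentum, so they miss the sharp constant. The method of [10] combines local speed with global convergence for one value of $L$. We know of no earlier sharp bound on the cost of a margin in $L$.

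This paper gives two such bounds for finite-order LTI algorithms with scalar coefficients that work in all dimensions. Both are asymptotically exact as $L/m\to\infty$.

- **Global margins (Theorem 6).** Over a stable channel without zeros on the unit circle, stability up to $L_1$ costs as much as optimal speed up to $L_1$, however large $L_1/L$ is. We also give a non-asymptotic lower bound that holds for every channel.
- **Local margins (Theorem 8).** Without a channel, a margin for quadratics, and hence for local convergence on $C^2$ functions, is much cheaper. We compute the entire trade-off curve. A margin of 10% costs about 0.7% in time, compared with 4.9% for overestimating $L$.

The experiment in [1] uses an unstable channel. Our lower bound covers such channels, but we do not claim that it is sharp for them.

Sec. II states the design problem, and Sec. III relates rates to multipliers. Global and local margins are treated in Secs. IV and V, followed by numerical values in Sec. VI and open questions in Sec. VII. The proofs are collected in the appendix.

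We write $\mathbb D$ for the open unit disk and $s_+=\max\{s,0\}$. All analytic functions have real Taylor coefficients. A function *omits* a set if it takes no value in it. A matrix is Schur if its eigenvalues lie in $\mathbb D$.

## II. Algorithms with Stability Margins

### A. The Feedback Loop

For $0<m<L$, let $\mathcal S_{m,L}$ consist of all $m$-strongly convex, $L$-smooth $f:\mathbb R^d\to\mathbb R$, for all $d\in\mathbb N$, with $f(0)=0$ and $\nabla f(0)=0$.

As in [1, Sec. VII], the channel consists of two given scalar LTI systems $G_1$ and $G_2$, placed before and after the gradient. We assume $G:=G_1G_2\ne0$ and let $r$ be one plus the relative degree of $G$. A *loop* is the series connection of the channel, an integrator and a proper finite-dimensional LTI controller, closed with the gradient:
$$x_{t+1}=(A\otimes I_d)x_t+(B\otimes I_d)w_t,\qquad z_t=(C\otimes I_d)x_t,\qquad w_t=\nabla f(z_t).\tag{1}$$
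We require that $g(\mathrm z)=C(\mathrm zI-A)^{-1}B$ has a pole at $1$. Because of this integral action, placing the minimizer at zero is no restriction [1, Sec. II-C]. Ordinary optimization is the case *without a channel*, where $G_1=G_2=1$ and $r=1$.

### B. The Specifications

A loop has *rate* $\rho\in(0,1]$ on a class if all its trajectories for that class satisfy $\limsup_t\|x_t\|^{1/t}\le\rho$. The associated time constant is $\tau=1/\log(1/\rho)$. Put $A_k:=A+kBC$, which is the closed-loop matrix for $f(z)=kz^2/2$.

Given $L\le L_1\le L_2$, we write $\kappa=L/m$ and $\kappa_1=L_1/m$ and consider three requirements.

- **(S1) Speed:** the loop has rate $\rho<1$ on $\mathcal S_{m,L}$.
- **(S2) Global margin:** the loop has rate $1$ on $\mathcal S_{m,L_1}$.
- **(S3) Local margin:** $A_k$ is Schur for all $k\in[m,L_2]$.

Condition (S2) only forbids exponential growth. By linearization, (S3) gives local convergence for every $C^2$ function whose Hessian at the minimizer has its spectrum in $[m,L_2]$.

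Let $\tau_*(L,L_1)$ be the infimum of $\tau$ under (S1) and (S2), and let $\tau_*(L,L_1,L_2)$ be the infimum under all three conditions. The loops that approach these infima below converge exponentially on $\mathcal S_{m,L_1}$. The theorems therefore remain true if (S2) is strengthened to convergence.

### C. A Transfer Function Description

For $k>m$, consider the signals $p=kz-w$ and $q=w-mz$ from [1]. In the variable $\lambda=1/\mathrm z$, the transfer function from $q$ to $-p$ is
$$H_k(\lambda)=\frac{1-kg(1/\lambda)}{1-mg(1/\lambda)}=\frac{\det(I-\lambda A_k)}{\det(I-\lambda A_m)}.$$
For $k,k'>m$ we have
$$H_k(\lambda)=1+O(\lambda^r),\qquad H_k(1)=\frac km,\qquad H_k=\frac{k'-k}{k'-m}+\frac{k-m}{k'-m}H_{k'}.\tag{2}$$
If $A_m$ is Schur, the last identity shows that
$$\text{(S3)}\iff H_{L_1}\text{ omits }\Big(-\infty,\frac{L_2-L_1}{L_2-m}\Big]\text{ on }\overline{\mathbb D}.\tag{3}$$

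We call a channel *regular* if the state matrices of $G_1$ and $G_2$ are Schur and $G$ has no zeros on the unit circle. In this case let $Z(\lambda)=\lambda^r\prod_\zeta(1-\zeta\lambda)$, where $\zeta$ runs through the finite zeros of $G$ with $|\zeta|>1$, counted with multiplicity. We write $H\equiv H'$ if $(H-H')/Z$ is analytic in $\mathbb D$. If $A_m$ is Schur, these zeros are not canceled in $g$, and hence $H_k\equiv1$.

## III. Convergence Rates and Multipliers

**Definition 1.** Let $\mathcal C$ be the set of analytic functions $F$ on $\mathbb D$ with $F(0)=1$ and $\operatorname{Re}F>0$. Let $\mathcal M$ be the set of quotients
$$\Phi=\frac{1-h^+}{1-h^-},\qquad h^\pm(\lambda)=\sum_{j\ge1}h_j^\pm\lambda^j,\qquad h_j^\pm\ge0,\qquad h^\pm(1)\le1.$$
Let $\mathcal M_0$ consist of those $\Phi\in\mathcal M$ that have such a representation with
$$h_j^\pm\ge\sum_{i\ge1}h^\pm_{j+i}h_i^\mp\qquad\text{for all }j\ge1.\tag{4}$$

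Condition (4) says that all nonconstant terms of $(1-h^+(\lambda))(1-h^-(1/\lambda))$ have nonpositive coefficients. Thus $\mathcal M_0$ describes noncausal Zames–Falb multipliers in factored form [15].

**Lemma 2.** *Let $F\in\mathcal C$ and $\Phi\in\mathcal M$. Then $\frac{1-y}{1+y}F(y)$ is nonincreasing on $[0,1)$, and $\Phi(\lambda)/(1-\lambda)$ has nonnegative Taylor coefficients. Moreover, $\mathcal M_0\subset\mathcal C$. All three sets are compact under locally uniform convergence and invariant under the dilations $\lambda\mapsto s\lambda$, $0<s<1$.*

The next lemma turns a true worst-case rate into a factorization.

**Lemma 3.** *If a loop has rate $\rho\in(0,1]$ on $\mathcal S_{m,k}$, there are $F\in\mathcal C$ and $\Phi\in\mathcal M$ with*
$$H_k(\lambda)=F(\rho\lambda)/\Phi(\rho^2\lambda)\qquad\text{for }|\lambda|<1/\rho.$$
*If $\rho=1$, one can choose $\Phi\in\mathcal M_0$.*

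The duality argument in its proof is not new. Exactness of the multiplier test over all dimensions is due to Kharitenko and Scherer [11]. Cyclic counterexamples appear in [12], and their spiraling versions are used for specific methods in [13], [14]. We prove the form that we need in Appendix B.

The converse follows the passivity argument of [1], extended to noncausal multipliers as in [15], [16]. It is proved in Appendix C.

**Lemma 4.** *For each regular channel there is $\rho_0<1$, with $\rho_0=0$ if there is no channel, such that the following holds. Let $\rho_0<\rho<\sigma<1$, $k>m$ and $\Phi\in\mathcal M_0$. Suppose that $H$ is analytic on $|\lambda|<1/\rho$ and satisfies there*
$$H\equiv1,\qquad H(1)\ge k/m,\qquad \operatorname{Re}\big[\Phi(\rho^2\lambda)H(\lambda)\big]>0.$$
*Then there are a loop and a constant $K$ with $\|x_t\|\le K\sigma^t\|x_0\|$ on $\mathcal S_{m,k}$. If $H$ omits $(-\infty,\delta]$, the loop can be chosen such that $H_k$ does so on $\overline{\mathbb D}$. If $H$ is rational and $H(1)=k/m$, one can take $H_k=H$.*

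Lemma 3 already shows that exact optimality entails fragility. Together with Lemma 2 it gives $\kappa=F(\rho)/\Phi(\rho^2)\le(1-\rho)^{-2}$, which is the known bound. Equality forces $F=(1+\lambda)/(1-\lambda)$ and $\Phi=1-\lambda$, and therefore
$$H_L(-1)=\frac{1-\rho}{(1+\rho)(1+\rho^2)}.$$
By (2), every loop with rate $1-\kappa^{-1/2}$ thus fails to converge on a quadratic of curvature $L\big(1+\frac14\kappa^{-1/2}+O(\kappa^{-1})\big)$.

## IV. The Price of a Global Margin

Conditions (S1) and (S2) lead to two unrelated multipliers on two different disks. We connect them at a real point $y$ slightly below $1$. The margin limits the growth of the transfer function between $0$ and $y$, and the rate limits its growth between $y$ and $1$. The relevant quantity is
$$\Theta_H(y):=\frac{(1-y)^2}{1+y}H(y),\qquad0\le y<1.$$

**Lemma 5.** *Let $H=F/\Phi=1+O(\lambda^r)$ with $F\in\mathcal C$ and $\Phi\in\mathcal M$. Then $\Theta_H$ is nonincreasing and*
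$$\Theta_H(y)\le\Big(\frac{1-y}{1-y^r}\Big)^2\le1.\tag{5}$$
*If a loop satisfies (S1) and (S2), then $H=H_{L_1}$ is of this form and, for all real $n>0$,*
$$\Big[\frac{n^2}{(n+1)(n+2)}-\frac{n^2}{2\kappa}\Big]\kappa_1(1-\rho)^2\le\Theta_{H_{L_1}}(\rho^n).\tag{6}$$

Consider any sequence of such loops with $\kappa\to\infty$. Then $\rho\to1$ by (5) and (6), so eventually $\rho^n\ge y$ for fixed $n$ and $y$. Letting $n\to\infty$ afterwards gives
$$\limsup\,\kappa_1(1-\rho)^2\le\limsup\,\Theta_{H_{L_1}}(y)\qquad\text{for every }y\in(0,1).\tag{7}$$
The nominal constant $L$ has disappeared from this estimate, which leads to the first main result.

**Theorem 6.**

*(a) For every channel and all $m<L\le L_1$,*
$$\tau_*(L,L_1)\ge(1-3\kappa^{-1/4})\,r\sqrt{L_1/m}.$$

*(b) For every regular channel there is $\gamma\in[r,\infty)$, depending only on the channel, such that*
$$\frac{\tau_*(L,L_1)}{\sqrt{L_1/m}}\to\gamma\qquad\text{as }\kappa\to\infty,\text{ uniformly in }L_1\ge L.$$
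*If $G$ has no finite zeros outside the unit disk, then $\gamma=r$.*

In particular, $\tau_*(L,RL)/\tau_*(L,L)\to\sqrt R$ for every regular channel. To leading order, no controller improves on an optimal design for the enlarged class. Any loop that is faster on $\mathcal S_{m,L}$ than the bound in (a) has an exponentially growing trajectory for some $f\in\mathcal S_{m,L_1}$.

## V. The Price of a Local Margin

By (3), a local margin excludes a longer slit from the range of $H_{L_1}$. Although this constraint is not convex, the limiting extremal problem has an explicit solution. For $R>1$, define $a\in(0,\pi)$ and $P(R)$ by
$$\int_0^a\Big(1-\frac\omega{2\pi}\Big)\tan\frac\omega2\,d\omega=\log\frac R{R-1},\qquad \int_a^\pi\Big(1-\frac\omega{2\pi}\Big)\cot\frac\omega2\,d\omega=2\log P(R).\tag{8}$$

**Lemma 7.** *Let $\mathcal H_R$ be the set of all $H=F/\Phi$ with $F\in\mathcal C$ and $\Phi\in\mathcal M_0$ that omit $(-\infty,1-1/R]$ on $\mathbb D$. Then*
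$$\limsup_{y\uparrow1}\ \sup_{H\in\mathcal H_R}\Theta_H(y)\le P(R)^{-2}.$$

The extremal function has the limiting triple momentum phase $\pi-\omega/2$ at frequencies below $a$, and phase zero above $a$. The proof in Appendix F first uses a winding-number comparison, in the spirit of nonconvex frequency-domain design [18]. It then shows that no multiplier is asymptotically better than $1-\lambda$.

**Theorem 8.** *Suppose that there is no channel, and fix $R>1$. Then*
$$\frac{\tau_*(L,L_1,RL_1)}{\sqrt{L_1/m}}\to P(R)\qquad\text{as }\kappa\to\infty,\text{ uniformly in }L_1\ge L.$$
*Moreover, $P(R)=1+(R-1)^2+O((R-1)^3)$ as $R\downarrow1$, and $P(R)\sim\sqrt{R/2}$ as $R\to\infty$.*

The choice $L_1=L$ gives the cost of a purely local margin. In general, the costs of the two margins multiply.

The algorithms used in the proof may have high order. A loss that is quadratic in the margin is already attainable with one more state than triple momentum has.

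**Proposition 9.** *Suppose that there is no channel. For $\kappa>1$ and $b>0$ put $N=1+b^2/(1+b)$ and*
$$H(\lambda)=\frac1{N(1-\rho^2\lambda)}\Big(s+\frac{b^2}{s+b}\Big),\qquad s=\frac{1+\rho\lambda}{1-\rho\lambda},$$
*where $\rho\in(0,1)$ is chosen such that $H(1)=\kappa$. A minimal realization of $g(1/\lambda)=(1-H(\lambda))/(L-mH(\lambda))$ has at most three states and rate $\rho\le1-(N\kappa)^{-1/2}$ on $\mathcal S_{m,L}$. It satisfies (S3) whenever $(L_2-L)/(L_2-m)\le b/(2N)$.*

## VI. Numerical Illustrations

The table lists the limiting factors by which a margin $R$ increases the optimal time constant when there is no channel. The last row comes from evaluating (8) numerically and is not used in any proof.

| Margin $R$ | 1.1 | 1.5 | 2 |
|---|---|---|---|
| Global, $\sqrt R$ | 1.049 | 1.225 | 1.414 |
| Local, $P(R)$ | 1.007 | 1.086 | 1.199 |

For $b=1/5$ and $\kappa\ge15$, the algorithm of Proposition 9 converges on all quadratics with curvatures in $[m,1.1L]$. Its time constant on $\mathcal S_{m,L}$ is at most $\sqrt{31\kappa/30}<1.017\sqrt\kappa$. For large $\kappa$, Theorem 6(a) shows that the same algorithm diverges exponentially on some function in $\mathcal S_{m,1.04L}$. Tests on quadratics can thus substantially overstate the robustness of a fast algorithm.

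Theorem 6(a) is informative only for $\kappa>81$, but (6) also restricts well-conditioned problems. For $\kappa=10$, the value used in [1], the choice $n=2$ gives $1-\rho\le3\sqrt{m/L_1}$ over any channel.

## VII. Conclusions

For LTI algorithms and large condition numbers, the sensitivity observed in [1] has a cheap remedy on quadratics, at least when there is no channel. On the full function class and over regular channels, overestimating $L$ is asymptotically the best remedy. We have not determined the exact trade-off for fixed $\kappa$ or for unstable channels, nor the local trade-off with delays. Time-varying and adaptive algorithms are not covered.

## Appendix: Proofs

### A. Proof of Lemma 2

The Herglotz representation gives a probability measure $\nu$ with
$$\frac{1-y}{1+y}F(y)=\int\frac{(1-y)^2}{(1-y)^2+4y\sin^2(\omega/2)}\,d\nu(\omega),$$
and the integrand is nonincreasing in $y$. The function $\Phi/(1-\lambda)$ is the product of $\sum_{n\ge0}(h^-)^n$ and $(1-h^+)/(1-\lambda)$. The latter has the coefficients $1-h_1^+-\dots-h_n^+\ge0$.

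Invariance under dilations is immediate. Compactness follows from Montel's theorem and Fatou's lemma.

Let $\Phi\in\mathcal M_0$. After a dilation, $M(\lambda)=(1-h^+(\lambda))(1-h^-(1/\lambda))$ satisfies $M(1)>0$. By (4), $\operatorname{Re}M\ge M(1)$ on the unit circle, where also $\Phi=M/|1-h^-|^2$. Since the dilation was arbitrary, $\operatorname{Re}\Phi>0$ on $\mathbb D$. ∎

### B. Proof of Lemma 3

Fix $\sigma>\rho$, with $\sigma<1$ if $\rho<1$. The spectral radius of $A_m$ is at most $\rho$, so $H(\mu):=H_k(\mu/\sigma)$ is analytic on $\overline{\mathbb D}$.

Let $\mathcal K$ be the set of nonnegative sequences $(c_j)_{j\in\mathbb Z\setminus\{0\}}$ with $\sum c_j\sigma^j\le1$ and $\sum c_j\sigma^{-j}\le1$. Since $\sigma\ne1$, this convex set is compact in $\ell^1$ and its elements satisfy $\sum c_j<1$. Put $M_c(\mu)=1-\sum c_j\mu^j$. We claim that
$$\operatorname{Re}(M_cH)\ge0\text{ on the unit circle for some }c\in\mathcal K.\tag{9}$$

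*Step 1.* Suppose that (9) fails. By the minimax theorem, there is a probability measure $\nu$ on the circle such that $\chi_j:=-\int\operatorname{Re}(\mu^jH)\,d\nu$ satisfies $\max_{c\in\mathcal K}\sum c_j\chi_j<\chi_0$.

Apply Lagrange duality to the two constraints defining $\mathcal K$, which are strictly satisfied by $c=0$. This gives $V,W\ge0$ with $V+W<\chi_0$ and
$$\chi_j\le V\sigma^{-j}+W\sigma^j\tag{10}$$
for $j\ne0$. Increase both numbers so that $V,W>0$ and $V+W=\chi_0$.

For large $|j|$, the right side of (10) exceeds $\max_{|\mu|=1}|H|$, so (10) then holds for every probability measure. By Carathéodory's theorem we may therefore assume that $\nu$ has finitely many atoms $\mu_1,\dots,\mu_n$, with weights $\nu_1,\dots,\nu_n$.

*Step 2.* In $\mathbb C^n\cong\mathbb R^{2n}$ define
$$q_t=\big(\sqrt{\nu_i}\,(\sigma/\mu_i)^t\big)_i,\qquad p_t=\big(-H(\mu_i)\sqrt{\nu_i}\,(\sigma/\mu_i)^t\big)_i.$$
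The states $x_{t,i}=(\sigma\mu_i^{-1}I-A_m)^{-1}Bq_{t,i}$ solve the linear equations in (1), with $w_t=mz_t+q_t$ and $(k-m)z_t=p_t+q_t$. Moreover, $\|q_t\|=\sigma^t$, and (10) gives
$$\langle q_s,p_t\rangle=\sigma^{s+t}\chi_{s-t}\le V\sigma^{2t}+W\sigma^{2s},$$
with equality for $s=t$.

Hence the convex function $\psi(p)=\sup_{s\ge0}(\langle q_s,p\rangle-W\sigma^{2s})_+$ satisfies $0\le\psi(p)\le\|p\|^2/(4W)$ and $q_t\in\partial\psi(p_t)$. Its Moreau envelope $e(v)=\min_p\{\psi(p)+\frac12\|v-p\|^2\}$ is convex and $1$-smooth, with $\nabla e(p_t+q_t)=q_t$. Therefore
$$f(z)=\frac m2\|z\|^2+\frac{e((k-m)z)}{k-m}$$
belongs to $\mathcal S_{m,k}$ and satisfies $\nabla f(z_t)=w_t$. Since $\sigma^t=\|q_t\|\le(k-m)\|z_t\|$, this contradicts the rate $\rho$ and proves (9).

*Step 3.* Take $c$ as in (9) and regard it as the step law of a killed random walk started at zero. Let $a_j^+$ be the probability that the walk has a first positive position and that it equals $j$. Define $a_j^-$ likewise for the first negative position $-j$. The Wiener–Hopf factorization [17, Ch. XVIII.3] states that, on the unit circle,
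$$M_c(\mu)=c_*M_+(\mu)M_-(1/\mu),\qquad M_\pm(\mu)=1-\sum_{j\ge1}a_j^\pm\mu^j,\qquad c_*>0.$$

The tilted laws $c_j\sigma^{\pm j}$ also have mass at most one. Tilting multiplies the weight of a path ending at $j$ by $\sigma^{\pm j}$. Thus $\sum a_j^\pm\sigma^j\le1$ and $\sum a_j^\pm\sigma^{-j}\le1$, and $M_\pm$ have no zeros in $\overline{\mathbb D}$. On the circle, $F:=HM_+/M_-$ equals $M_cH/(c_*|M_-|^2)$, so $F\in\mathcal C$.

If $\sigma<1$, put $h_j^\pm=a_j^\pm\sigma^{-j}$ to obtain $H_k(\lambda)=F(\sigma\lambda)/\Phi(\sigma^2\lambda)$ with $\Phi\in\mathcal M$. If $\sigma>1$, put $h_j^\pm=a_j^\pm$ to obtain $H_k(\lambda)=F(\sigma\lambda)/\Phi(\sigma\lambda)$. In this case $c_j\ge0$ implies (4), so $\Phi\in\mathcal M_0$. Now let $\sigma\downarrow\rho$ and use compactness. ∎

### C. Proof of Lemma 4

*Step 1.* Replace $H$ by a convex combination with the constant $1$ such that $H(1)=k/m$. This preserves the other hypotheses, because $\operatorname{Re}\Phi>0$ and the complement of the slit is star-shaped about $1$.

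If $H$ is not rational, replace it by a Taylor polynomial of high degree. Add a small Hermite interpolation correction to restore the conditions at $1$ and at the roots of $Z$. Positivity and omission of the slit persist on the compact disk $|\lambda|\le1/\sigma$.

Put $g(1/\lambda)=(1-H(\lambda))/(k-mH(\lambda))$. Then $g$ has a pole at $1$ and $H_k=H$. Since $H\equiv1$, the controller $(\mathrm z-1)g/G$ is proper and cancels no zero of $G$ outside the unit disk. If it is realized minimally, all hidden modes of the loop are eigenvalues of the channel or zeros of $G$ in $\mathbb D$. Let $\rho_0$ be the largest modulus of these eigenvalues and zeros. The remaining eigenvalues of $A_m$ are the poles of $H(1/\mathrm z)$. Hence $A_m/\sigma$ is Schur.

*Step 2.* Take a trajectory with $f\in\mathcal S_{m,k}$. By [1, Lemma 2], there are numbers $V_t\ge0$ such that $W_t:=\langle q_t,p_t\rangle-V_t\ge0$ and $\langle q_s,p_t\rangle\le W_s+V_t$ for all $s,t$.

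Let $a_j^\pm=h_j^\pm(\rho^2/\sigma)^j$, so that $\sum a_j^\pm\sigma^{-j}<1$. On any finite horizon, let $M_\pm$ be the lower triangular Toeplitz matrices with symbols $1-\sum a_j^\pm\mu^j$. By (4), the off-diagonal entries of $N=M_-^\top M_+$ are nonpositive.

For $v_t=\sigma^{-t}$, the ratio $(M_+v)_t/v_t$ is positive and nonincreasing in $t$. It follows that
$$(Nv)_t\ge(M_+v)_t\Big(1-\sum_ja_j^-\sigma^{-j}\Big)\ge0.$$
In the same way, $N^\top v\ge0$. With $\bar p_t=v_tp_t$ and $\bar q_t=v_tq_t$ we conclude
$$\langle M_-\bar q,M_+\bar p\rangle\ge\sum_{s,t}N_{st}v_sv_t(W_s+V_t)\ge0.$$

On the other hand, $M_+\bar p=-FM_-\bar q+e$. Here the causal filter $F(\mu)=\Phi(\rho^2\mu/\sigma)H(\mu/\sigma)$ satisfies $\operatorname{Re}F\ge\eta>0$ on $\overline{\mathbb D}$, and the free response satisfies $\|e\|\le K_1\|x_0\|$. Thus $\eta\|M_-\bar q\|\le K_1\|x_0\|$ on every horizon. Since $M_-^{-1}$ is bounded uniformly in the horizon and $A_m/\sigma$ is Schur, we obtain $\sigma^{-t}\|x_t\|\le K\|x_0\|$. ∎

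### D. Proof of Lemma 5

Monotonicity follows from Lemma 2. To prove (5), let $0<y<1$. The numbers $2y^{|j|}-y^{|j-r|}-y^{|j+r|}$ are the Fourier coefficients of $|1-e^{ir\omega}|^2$ times the Poisson kernel at $y$. Integrating this nonnegative function against the Herglotz measure of $F=\sum F_j\lambda^j$ gives
$$\sum_{j\ge0}F_j\big(2y^j-y^{|j-r|}-y^{j+r}\big)\ge0.$$
After multiplication by $y^r$ this reads
$$(1-y^r)^2F(y)\le\sum_{j<r}F_j(y^j-y^{2r-j}).$$

The coefficients of $F$ and $\Phi$ agree for $j<r$. Write $\Phi=(1-\lambda)\sum T_j\lambda^j$ with $T_j\ge0$. Summation by parts turns the right side into
$$(1-y)\sum_{j<r}T_j(y^j+y^{2r-j-1})\le(1+y)\Phi(y),$$
because $2r-j-1\ge j+1$. This proves (5).

Now assume (S1) and (S2). By Lemma 3, $H_{L_1}$ has the stated form. Applying Lemmas 3 and 2 to $H_L$ gives
$$\kappa=H_L(1)\le\Gamma H_L(y),\qquad\Gamma=\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho y}{1+\rho y}\cdot\frac{1-\rho^2y}{1-\rho^2}.$$

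Let $y=\rho^n$. The functions $s\mapsto(1-\rho^s)/(1+\rho^s)$ and $s\mapsto1-\rho^s$ are concave on $[0,\infty)$ and vanish at zero. Hence
$$\Gamma\le\frac{(n+1)(n+2)}2\qquad\text{and}\qquad\Gamma\le\frac{(n+1)(n+2)}{n^2(1-\rho)^2}\cdot\frac{(1-y)^2}{1+y}.$$
By (2), $H_L(y)\le1+(\kappa/\kappa_1)H_{L_1}(y)$. Use the first bound on $\Gamma$ for the first term and the second bound for the second term. Rearranging gives (6). ∎

### E. Proof of Theorem 6

*Proof of (a).* We may assume that $n:=\kappa^{1/4}\ge3$. The bracket in (6) is then at least
$$\Big(1-\frac3{2n}\Big)^2-\frac1{2n^2}\ge\Big(1-\frac2n\Big)^2.$$
Using (5) and $1/(1-e^{-s})\le1+1/s$, we obtain
$$\Big(1-\frac2n\Big)\sqrt{\kappa_1}\le\frac{1-\rho^n}{(1-\rho)(1-\rho^{nr})}\le n+\frac\tau r.$$
The claim follows because $n\le\sqrt{\kappa_1}/n$.

*Proof of (b).* Let $\mathcal A$ be the set of all $H=F/\Phi\equiv1$ with $F\in\mathcal C$ and $\Phi\in\mathcal M_0$. Put
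$$\Theta_H(1)=\lim_{y\uparrow1}\Theta_H(y),\qquad\alpha=\sup_{H\in\mathcal A}\Theta_H(1),\qquad\gamma=\alpha^{-1/2}.$$

*Step 1.* By (5), $\alpha\le r^{-2}$. If $Z=\lambda^r$, equality is attained by $F=(1+\lambda^r)/(1-\lambda^r)$ and $\Phi=1-\lambda^r$.

In general, choose a polynomial $\Delta$ such that $E:=(1+\lambda)/(1-\lambda)+(1-\lambda)^2\Delta\equiv0$. Take $\Phi=1-\lambda$ and $F=\Phi+\eta E$. Since $\operatorname{Re}(1-\lambda)\ge|1-\lambda|^2/2$ on $\mathbb D$, we have $F\in\mathcal C$ for small $\eta>0$. Thus $\alpha\ge\eta>0$.

*Step 2.* Take a sequence of loops satisfying (S1) and (S2) with $\kappa\to\infty$. By compactness, every subsequence has a further subsequence along which $H_{L_1}$ converges to some $H\in\mathcal A$. Now (7) gives $\limsup\kappa_1(1-\rho)^2\le\alpha$. Since $\tau\sim1/(1-\rho)$, this proves the lower bound, uniformly in $L_1$.

*Step 3.* For the upper bound, fix $H=F/\Phi\in\mathcal A$ with $\Theta_H(1)>0$. Then $\Phi(y)/(1-y)$ is bounded, which forces $h^+(1)=1$ and $h^-(1)<1$. Moreover,
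$$(1-\rho)^2\frac{F(\rho)}{\Phi(\rho^2)}=\frac{1-\rho}{1+\rho}F(\rho)\cdot\frac{1-\rho^2}{\Phi(\rho^2)}\to\Theta_H(1)\qquad\text{as }\rho\uparrow1.\tag{11}$$

The function $(1-h^+(\lambda))(1-h^-(1/\lambda))$ on the circle vanishes at $1$ but not identically. By (4), its coefficient at $\lambda^j$ or $\lambda^{-j}$ is negative for some $j\ge1$. Consequently there is $c>0$ with
$$\operatorname{Re}\Phi(\lambda)\ge c\,|1-\lambda^j|^2\tag{12}$$
on the circle. By subharmonicity, (12) also holds in $\mathbb D$.

Fix $\eta\in(0,\frac12)$ and define $H^\rho$ on $|\lambda|<1/\rho$ by
$$\Phi(\rho^2\lambda)H^\rho(\lambda)=(1-\eta)F(\rho\lambda)+\eta\Phi(\rho^2\lambda)+(1-\rho^{2j}\lambda^j)^2\Delta_\rho(\lambda).$$
Here $\Delta_\rho$ is the polynomial of degree less than $\deg Z$ that makes $H^\rho\equiv1$. Since $F\equiv\Phi$, we have $\Delta_\rho\to0$ as $\rho\uparrow1$. For $\rho$ close to $1$, (12) then shows that the sum of the last two terms has nonnegative real part.

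Choose $\rho$ such that $\kappa_1(1-\rho)^2=(1-2\eta)\Theta_H(1)$. By (11), $H^\rho(1)\ge\kappa_1$ for large $\kappa_1$. Lemma 4 provides loops with any rate $\sigma\in(\rho,1)$ on $\mathcal S_{m,L_1}$, and these satisfy (S1) and (S2). Letting $\eta\to0$ and $\Theta_H(1)\to\alpha$ finishes the proof. ∎

### F. Proof of Lemma 7

*Preparation.* For a bounded function $\beta$ on $(0,\pi)$ define
$$I[\beta](\lambda)=\frac1\pi\int_0^\pi\beta Q_\lambda\,d\omega,\qquad Q_\lambda(\omega)=\frac{2\lambda\sin\omega}{1-2\lambda\cos\omega+\lambda^2}=2\sum_{n\ge1}\lambda^n\sin n\omega.$$
The function $I[\beta]$ vanishes at zero, and its imaginary part is the Poisson integral of the odd extension of $\beta$. For real $y$, the kernel increases from $Q_{-1}=-\tan\frac\omega2$ to $Q_1=\cot\frac\omega2$.

Put
$$\delta=1-\frac1R,\qquad\vartheta=\cot^2\frac a2,\qquad\beta_0=\pi-\frac\omega2,\qquad\Lambda=\min\Big\{\vartheta\tan\frac\omega2,\ \cot\frac\omega2\Big\}.$$
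Since $\beta_0$ is the phase of $(1+\lambda)/(1-\lambda)^2$, the definitions (8) give
$$\frac1\pi\int_0^\pi\beta_0(Q_y-\Lambda)\,d\omega=\log\frac{1+y}{(1-y)^2}+\vartheta\log\delta-2\log P(R).\tag{13}$$

Let $H=F/\Phi\in\mathcal H_R$. All terms $o(1)$ below refer to $y\uparrow1$ and depend only on $y$ and $R$. By a dilation, we may therefore assume that all hypotheses hold on a neighborhood of $\overline{\mathbb D}$. Then $\beta(\omega):=\frac\pi2-\arg\Phi(e^{i\omega})$ is smooth, takes values in $(0,\pi)$, and equals $\pi/2$ at $0$ and $\pi$. Moreover, $\arg H(e^{i\omega})<\beta(\omega)$.

*Step 1: Comparison for a fixed multiplier.* Choose $b\in(0,\pi)$ with $\frac1\pi\int_0^b\beta\tan\frac\omega2\,d\omega=\log(1/\delta)$. Set $J=I[\beta1_{(0,b)}]$ and $D=\log H-J$.

The function $D$ has bounded imaginary part and is continuous on $\overline{\mathbb D}\setminus\{1,e^{\pm ib}\}$. The jumps in the boundary data of $J$ cause logarithmic singularities, with $\operatorname{Re}D\to-\infty$ at $1$ and $\operatorname{Re}D\to+\infty$ at $e^{\pm ib}$. On the rest of the circle we have the following.

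- For $0<\theta<b$, $\operatorname{Im}D(e^{i\theta})<0$. For $-b<\theta<0$ the sign is reversed.
- For $b<\theta<2\pi-b$ and $0<\omega<b$, we have $Q_{e^{i\theta}}(\omega)=\sin\omega/(\cos\theta-\cos\omega)\le-\tan\frac\omega2$. Hence $J(e^{i\theta})$ is real and at most $\log\delta$. Since $H$ omits $(0,\delta]$, it follows that $D(e^{i\theta})\notin(-\infty,0]$.

Thus $D/|D|$ extends continuously to the circle. As $\theta$ increases from zero, it moves from $-1$ to $1$ through the lower half-plane. It then returns to $1$ without meeting $-1$, and finally moves to $-1$ through the upper half-plane.

The winding number is one, so the origin is the only zero of $D$ in $\mathbb D$. As $D(y)\to-\infty$ for $y\uparrow1$, we conclude that $D<0$ on $(0,1)$. Consequently,
$$\begin{aligned}\log H(y)+\vartheta\log\delta&\le\frac1\pi\int_0^b\beta\,\big(Q_y-\vartheta\tan\tfrac\omega2\big)\,d\omega\\&\le\frac1\pi\int_0^\pi\beta\,\big(Q_y-\min\{Q_y,\vartheta\tan\tfrac\omega2\}\big)\,d\omega\\&\le\frac1\pi\int_0^\pi\beta\,(Q_y-\Lambda)\,d\omega+o(1).\end{aligned}\tag{14}$$
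The last step uses $0<\beta<\pi$ and the $L^1$ convergence of the minimum to $\Lambda$.

*Step 2: Coefficients of the multiplier.* Write $-\log(1-h^\pm)=\sum u_n^\pm\lambda^n$, where $u_n^\pm\ge0$, and put $d_n^\pm=\sum_{j=1}^n(1-ju_j^\pm)$. With $T_\pm=(1-h^\pm)/(1-\lambda)$ we have
$$\sum_nd_n^\pm\lambda^n=\frac{\lambda T_\pm'}{(1-\lambda)T_\pm}=\frac{\lambda T_\pm'}{1-h^\pm}.$$
The right side has nonnegative coefficients. Hence
$$0\le d_n^\pm\le n\qquad\text{and}\qquad0\le u_n^\pm\le1.\tag{15}$$

*Step 3: Coefficients of the kernel.* Let $\Lambda_n=\frac1\pi\int_0^\pi\Lambda\sin n\omega\,d\omega$ and $e_n(y)=(y^n-\Lambda_n)/n$. The odd periodic extension of $\Lambda$ is continuous and piecewise smooth, so $\Lambda_n=O(n^{-2})$. Since $\int_0^\pi\cot\frac\omega2\sin n\omega\,d\omega=\pi$, we have
$$e_n(1)=\frac1\pi\int_0^\pi\Big[\omega\cot\tfrac\omega2\,\big(1-\vartheta\tan^2\tfrac\omega2\big)_+\Big]\frac{\sin n\omega}{n\omega}\,d\omega.$$
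The bracket is bounded, nonnegative and nonincreasing. Therefore $e_n(1)$ is a positive mixture of the sequences $\operatorname{Si}(ns)/n$, $s>0$, where $\operatorname{Si}(s)=\int_0^s\frac{\sin t}t\,dt$.

Now $\operatorname{Si}(s)/s$ is nonincreasing because $\sin s\le\operatorname{Si}(s)$. For $s\le\pi$ this inequality follows from the monotonicity of $\sin t/t$. For $s\ge\pi$ it follows from $\operatorname{Si}(s)\ge\operatorname{Si}(2\pi)>1$. We conclude that
$$e_n(1)\ge e_{n+1}(1)\ge0.\tag{16}$$

*Step 4.* The sine coefficients of $\beta-\beta_0$ are $u_n^+-u_n^--1/n$. Parseval's identity, summation by parts and (15) give
$$\begin{aligned}\frac1\pi\int_0^\pi(\beta-\beta_0)(Q_y-\Lambda)\,d\omega&=\sum_nd_n^+\big(e_{n+1}(y)-e_n(y)\big)-\sum_nu_n^-\,n\,e_n(y)\\&\le\sum_nn\big(e_{n+1}(y)-e_n(y)\big)_++\sum_nn\big(-e_n(y)\big)_+.\end{aligned}$$
Since $y^n/n$ is positive and decreasing in $n$, the terms in the last line are $O(n^{-2})$ uniformly in $y$. Each tends to zero as $y\uparrow1$ by (16). The last line is thus $o(1)$.

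Combining this with (13) and (14) yields $\log\Theta_H(y)\le-2\log P(R)+o(1)$. ∎

### G. Proof of Theorem 8

If a loop satisfies (S1)–(S3) with $L_2=RL_1$, then $H_{L_1}\in\mathcal H_R$ by Lemma 3 and (3). The lower bound follows from (7) and Lemma 7.

For the upper bound, fix $R'>R$ and let $a'$ be the corresponding angle in (8). For $\rho\in(0,1)$ define
$$\beta_\rho(\omega)=\frac\pi2-\arg(1-\rho e^{i\omega}),\qquad E=\exp I[\beta_\rho1_{(0,a')}].$$
This function has three properties.

1. The argument of $(1-\rho\mu)E(\mu)$ is a bounded harmonic function that vanishes at zero and has boundary values in $[-\frac\pi2,\frac\pi2]$. Hence this product has positive real part in $\mathbb D$.
2. We have $\arg E\in(0,\pi)$ in the upper half-disk, and $E$ is strictly increasing on $(-1,1)$. Thus $E$ omits $(-\infty,E(-1)]$ in $\mathbb D$.
3. Since $\exp I[\beta_\rho](\mu)=(1+\mu)/((1-\mu)(1-\rho\mu))$, we have
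$$(1-\rho)^2E(\rho)=\exp\Big(-\frac1\pi\int_{a'}^\pi\beta_\rho Q_\rho\,d\omega\Big).$$

As $\rho\uparrow1$, dominated convergence gives $(1-\rho)^2E(\rho)\to P(R')^{-2}$ and $E(-1)\to1-1/R'$.

Fix $P'>P(R')$ and put $\rho=1-1/(P'\sqrt{\kappa_1})$. For large $\kappa_1$, the function $H(\lambda)=E(\rho\lambda)$ satisfies the hypotheses of Lemma 4 with $k=L_1$ and $\Phi=1-\lambda$. It also omits the slit in (3). The resulting loops satisfy (S1)–(S3) with any rate above $\rho$. Letting $R'\downarrow R$ and $P'\to P(R)$ proves the upper bound.

Finally, use $\int_0^\pi\omega\cot\frac\omega2\,d\omega=2\pi\log2$ in (8). For $a=\pi-\varepsilon$ this gives
$$1-1/R=\varepsilon/4+O(\varepsilon^2),\qquad\log P(R)=\varepsilon^2/16+O(\varepsilon^3).$$
For $a\to0$ it gives $R\sim4/a^2$ and $P(R)^2\sim2/a^2$. Both expansions follow. ∎

### H. Proof of Proposition 9

The value $H(1)$ depends continuously on $\rho$, equals $1$ for $\rho=0$, and is at least $1/(N(1-\rho)^2)$. Hence a suitable $\rho$ exists and obeys the stated bound.

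The function $H$ has degree at most three and $H(0)=1$. For $|\lambda|<1/\rho$ we have $\operatorname{Re}s>0$, and therefore $\operatorname{Re}[(1-\rho^2\lambda)H(\lambda)]>0$. Lemma 4 with $\Phi=1-\lambda$ gives the rate. The same inequality shows that $H$ omits $(-\infty,0]$ on this disk.

Put $\theta=(1-\rho)/(1+\rho)$ and let $0\le v<b$. The equation $H=v/(N(1+\rho))$ reads $s^3+a_2s^2+a_1s+a_0=0$ with
$$a_2=1+b-v\theta,\qquad a_1=b-v+b(b-v\theta),\qquad a_0=b(b-v).$$
Since $a_2>1$ and $a_1>a_0>0$, the Routh–Hurwitz criterion excludes roots with $\operatorname{Re}s>0$. Thus $H$ omits $(-\infty,b/(2N)]$ on $\overline{\mathbb D}$, and (3) with $L_1=L$ gives (S3). ∎
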